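\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IQ}{\mathbb Q}
\newcommand{\IK}{\mathbb K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bk}{\mathbf k}
\newcommand{\bn}{\mathbf n}
\newcommand{\bt}{\mathbf t}
\newcommand{\bz}{\mathbf z}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\disc}{disc}

\begin{document}
\title[Ptychography at the minimum sampling rate]{Coded Aperture Ptychography: Uniqueness for Every Nonvanishing Object at the Minimum Sampling Rate}
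\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every nonvanishing object of $N$ pixels is shown to be determined, almost surely in a single random phase mask, by $(2+1/s)N+O(m^2)$ ptychographic intensities. Here $m\times m$ is the size of the mask and $s<m$ is the step of a raster scan. The constant $2$ is optimal. The object is not assumed to be generic, and one explicit mask serves all such objects with algebraic pixel values.

For arbitrary connected scans, uniqueness under the two-pixel overlap condition of Chen and Fannjiang is proved with about half of their data. A pattern that adds $p$ pixels to the scanned region needs no oversampling if $m^2\ge 2p+4$. For an object with a known margin, a raster scan with an $L\times L$ detector, $L\le m$, gives uniqueness if $L^2\ge 2s^2+4$ and in general does not if $L^2<2s^2$. Stability and local geometric convergence of alternating projections hold with the same data.
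\end{abstract}

\maketitle

\section{Introduction}

In ptychography a localized illumination is moved across a specimen and a diffraction pattern is recorded at each position. The missing phases are inferred from two kinds of redundancy: the overlap of the illuminated areas and the fine sampling of each pattern. This paper asks how much redundancy is needed for uniqueness.

Chen and Fannjiang \cite[Theorem 2.3, Corollary 2.4]{CF} showed that very little overlap is needed when the illumination is coded by a random phase mask. For a fixed object, two common pixels between neighboring windows give uniqueness with probability one. Their argument starts from the complete autocorrelation of every masked part of the object, so it uses $(2m-1)^2$ samples for each position of an $m\times m$ mask. For an object of $N$ pixels this is at least about $4N$ samples, and about $16N$ in their minimalist scheme with $50\%$ overlap.

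Counting real unknowns suggests $2N$, as Miao, Sayre and Chapman \cite{MSC} argued for a single pattern. Edo {\em et al.} \cite{Edo} found experimentally that ptychography tolerates a detector much coarser than the autocorrelation requires. On the other hand, Xu \cite{Xu} proved that no set of $2N-1$ intensities determines almost every object.

The uniqueness theorems with few samples that we know of concern {\em generic} one-dimensional signals. Jaganathan, Eldar and Hassibi \cite{JEH} treated almost all nonvanishing signals. Bendory, Edidin and Eldar \cite[Corollary IV.3]{BEE} bounded the number of samples that complete a partly known generic signal. From this, Bendory, Cheng and Edidin \cite[Theorem 2.1]{BCE} obtained uniqueness for a generic signal and a generic window with fewer than $4N$ samples, using $4\alpha-1$ samples for each block of $\alpha$ new entries. Results of this type say nothing about a prescribed object. Piecewise constant, periodic and pure phase objects, for example, form sets of measure zero.

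The purpose of the present work is to reach the constant $2$ in the setting of \cite{CF}, where the object is prescribed and only the $m^2$ phases of the mask are random. We begin with the measurement model.

\subsection{Sampled diffraction pattern}

Let $m\ge3$, $\cM=\{0,\dots,m-1\}^2$ and $\bc=(m-1,m-1)$. The object $f$ is a complex function on $\IZ^2$, or on $\IZ_n^2$ with $n\ge 2m$ (periodic boundary condition). The mask is
\[
\mu(\bk)=\nu(\bk)\tau_\bk,\qquad |\tau_\bk|=1,\quad \bk\in\cM,
\]
where $\nu$ is any fixed array without zeros. The choice $\nu\equiv1$ gives a phase mask.

A scan is a list of distinct shifts $\bt_0,\dots,\bt_J$, with windows $\cM^j=\bt_j+\cM$. The $j$-th exit wave and its $z$-transform are
\[
F^j(\bk)=\mu(\bk)f(\bt_j+\bk),\qquad \hat F^j(\bz)=\sum_{\bk\in\cM}F^j(\bk)\bz^{\bk}.
\]
Arrays on $\cM$ are extended by zero to $\IZ^2$. The $j$-th pattern consists of the numbers $|\hat F^j(\bz)|$ on an $L_1\times L_2$ grid
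\[
\cL=\{\bz=(z_1,z_2):\ z_1^{L_1}=z_2^{L_2}=1\},
\]
whose size may depend on $j$. The grid of \cite{CF} has $L_1=L_2=2m-1$. The $m\times m$ grid gives the discrete Fourier transform without oversampling.

Let $\IK\subset\IC$ be the algebraic closure of the field generated by the real and imaginary parts of the values of $f$ and $\nu$. It is countable, contains the roots of unity and is stable under complex conjugation. We call the mask {\em transcendental for $f$} if the $\tau_\bk$ are algebraically independent over $\IK$. This is the only property of the mask that will be used.

\begin{prop}\label{p:mask}
The mask is transcendental for $f$ in the following cases.

(i) With probability one, for any fixed $f$, if the $\tau_\bk$ are independent and their laws have no atoms.

(ii) For all $f$ with algebraic values at once, if $\nu\equiv 1$ and $\tau_\bk=\exp(\im\sqrt{p_\bk})$ with distinct primes $p_\bk$.
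\end{prop}

\begin{proof}
Reveal the $\tau_\bk$ one at a time. Only countably many numbers are algebraic over the field generated by $\IK$ and the entries already revealed, which gives (i). Part (ii) follows from the Lindemann--Weierstrass theorem, since the $\im\sqrt{p_\bk}$ are algebraic and linearly independent over $\IQ$.
\end{proof}

Throughout, a competing solution $g$ is an arbitrary complex array. It may have zeros and may depend on the mask.

\subsection{Raster schemes}

The raster scan of step $s$, $1\le s\le m-1$, has the shifts $s(i,j)$, $0\le i,j<q$, where $q\ge2$. In $\IZ^2$ it covers $N=((q-1)s+m)^2$ pixels. In the periodic case we take $n=qs$ and $N=n^2$. The minimalist scheme of \cite{CF} is the periodic raster scan with $m=2s$.

\subsection{Main contributions}

Let $f$ be any object without zeros and let the mask be transcendental for $f$.

Our first result is that the two-pixel overlap condition gives uniqueness with $(2m-1)(m+2)$ samples per pattern instead of $(2m-1)^2$, for any connected scan (Theorem \ref{t:two} and Corollary \ref{c:any}).

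The main result, Theorem \ref{t:main}, goes further by tying the size of each later pattern to the number of {\em new} pixels in its window. It also applies to objects with zeros, under explicit conditions on the support. For raster scans in $\IZ^2$ it has the following consequences (Corollary \ref{c:raster}).
\begin{itemize}
\item For every step $s<m$, at most $(2+1/s)N+2m^2+6m$ samples determine $f$ up to a global phase.
\item If $L\le m$ and $L^2\ge2s^2+4$, all but $q$ of the $q^2$ patterns may be recorded on an $L\times L$ grid. If a margin of the object is known, all of them may.
\end{itemize}
For the minimalist scheme the number of samples drops from about $16N$ to $(2+o(1))N$ as $s,q\to\infty$. Section \ref{s:opt} shows that the constant $2$ cannot be lowered, and that in general the exceptional masks must depend on the object. Section \ref{s:stab} proves stability and local convergence.

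Extending a solution window by window is an idea of Nawab, Quatieri and Lim \cite{NQL}, also used in \cite{BEE,BCE}. The difficulty here is the individual step. The samples do not determine the autocorrelation. Moreover the exit wave is confined to a torus of half the dimension of $\IC^{\cM}$, which could lie inside the exceptional set of a theorem about generic signals. We overcome this by a Galois argument (Proposition \ref{p:res}), by counting the values of a valuation (Proposition \ref{p:coarse}) and by a reduction to one dimension (Proposition \ref{p:strip}).

\section{Uniqueness for two-part ptychography}

From now on the mask is transcendental for $f$. When one window is considered we drop its index and write
\[
F(\bk)=\rho_\bk\tau_\bk,\qquad \overline{F(\bk)}=\bar\rho_\bk/\tau_\bk,\qquad \rho_\bk\in\IK .
\]
For a Laurent polynomial $H$ put $\tilde H(z)=\overline{H(1/\bar z)}$, so that $\tilde H=\bar H$ on the unit circle or torus.

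We recall one result from nonptychographic phase retrieval.

\begin{prop}[\cite{Fan}]\label{p:irr}
Suppose that the support of $(\rho_\bk)$ is not contained in a line and that the phases of the $\tau_\bk$ are independent and have densities. Then with probability one $\hat F$ is a monomial times an irreducible polynomial.
\end{prop}

The conclusion holds for every transcendental mask. Indeed it holds for at least one, by Proposition \ref{p:mask}(i), and any two are related by a field automorphism of $\IC$ over $\IK$, which preserves irreducibility.

We call a pattern {\em resolved} if one of the following holds, possibly after exchanging the coordinates.
\begin{itemize}
\item[(R1)] $L_1,L_2\ge 2m-1$ and $\supp F$ is not contained in a line.
\item[(R2)] $L_1\ge 2m-1$, $L_2\ge m+2$ and $\supp F=\cM$.
\end{itemize}

\begin{prop}\label{p:res}
Suppose that the pattern of $F$ is resolved and that an array $G$ on $\cM$ satisfies $|\hat G|=|\hat F|$ on $\cL$. Then, for some $|\alpha|=1$ and $\ba\in\IZ^2$,
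\begin{equation}\label{e:alt}
G=\alpha F(\cdot+\ba)\qquad\text{or}\qquad G=\alpha\overline{F(\ba-\cdot)}.
\end{equation}
\end{prop}

\begin{proof}
Under (R1) the data determine $|\hat F|^2$ on the whole torus, and \eqref{e:alt} follows from irreducibility and unique factorization, as in \cite{Hayes,Fan}.

Assume (R2). Fix distinct $L_2$-th roots of unity $\zeta_1,\dots,\zeta_{m+2}$. Let $F^\dagger=\overline{F(\bc-\cdot)}$ and
\[
U_i(z)=\hat F(z,\zeta_i),\qquad V_i(z)=\hat F^\dagger(z,\zeta_i)=(z\zeta_i)^{m-1}\tilde U_i(z),\qquad W_i(z)=\hat G(z,\zeta_i).
\]
Since $L_1\ge2m-1$, we have $W_i\tilde W_i=U_i\tilde U_i$. Both $U_i$ and $V_i$ have degree $m-1$. Hence $W_i$ is a divisor of $U_iV_i$ of degree $m-1$.

{\em Step 1. The Galois group of $\prod_iU_iV_i$ over $\IK(\tau)$ is the full product of $2(m+2)$ symmetric groups $S_{m-1}$, one for the roots of each factor.}

The coefficients of $U_i$ are nonzero linear forms in disjoint sets of the variables $\tau_\bk$. So $U_i$ is a general polynomial of degree $m-1\ge2$. Its group is $S_{m-1}$, and its discriminant is an irreducible form of degree $2m-4$ \cite[Chapter 12]{GKZ} that involves every $\tau_\bk$. The same holds for $V_i$ in the variables $1/\tau_\bk$. All these discriminants are therefore primes of the factorial ring $\IK[\tau^{\pm1}]$.

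No two of them are associate. For $i\ne j$ the $2m$ coefficients of $U_i$ and $U_j$ are independent linear forms, so $\disc U_i$ and $\disc U_j$ are not associate, and likewise for $V_i$ and $V_j$. If $\disc U_i$ were a monomial times $\disc V_j$, the monomial would contain every $\tau_\bk$ to a positive power. Comparing degrees would give $2m-4\ge m^2-(2m-4)$, which is false. Hence no nonempty product of distinct discriminants is a square in $\IK(\tau)$.

Now adjoin the splitting fields one at a time. Suppose that the compositum $E$ formed so far has the full product as its group, and let $E'$ be the next splitting field. Every proper normal subgroup of $S_{m-1}$ consists of even permutations. So if $E\cap E'\neq\IK(\tau)$, then $E$ contains a square root of the next discriminant. Every homomorphism from a product of symmetric groups to $\{\pm1\}$ is a product of signs, so this discriminant times a product of earlier ones is a square. That is impossible, and Step 1 follows. In particular $U_i$ and $V_i$ are coprime.

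{\em Step 2. Each $W_i$ is a constant multiple of $U_i$ or of $V_i$.}

Suppose that $W_{m+2}$, say, has $r$ roots from $U_{m+2}$ and $m-1-r$ from $V_{m+2}$, with $0<r<m-1$. Let $\sigma$ range over the Galois elements that fix all roots of $U_i$ and $V_i$ for $i\le m+1$, each extended to an automorphism of $\IC$. Then $\sigma W_i=\beta_iW_i$ for $i\le m+1$, with scalars $\beta_i$ depending on $\sigma$.

By Step 1, the polynomials $\sigma W_{m+2}$ realize every choice of $r$ roots of $U_{m+2}$ and $m-1-r$ roots of $V_{m+2}$. By Lagrange interpolation, the corresponding factors span the polynomials of degree at most $r$ and at most $m-1-r$, respectively. So the $\sigma W_{m+2}$ span all polynomials of degree at most $m-1$.

Since $\hat G$ has degree at most $m-1$ in its second variable, there are $a_i,b_i\in\IK$, with all $b_i\ne0$, such that
\begin{equation}\label{e:int}
W_{m+2}=\sum_{i\le m}a_iW_i,\qquad \sum_{i\le m+1}b_iW_i=0 .
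\end{equation}
The first relation shows that every $\sigma W_{m+2}$ lies in the span of $W_1,\dots,W_m$, which are therefore independent. Applying $\sigma$ to the second relation now gives $\beta_1=\dots=\beta_{m+1}$. Then $\sigma W_{m+2}=\beta_1W_{m+2}$ for every $\sigma$, contrary to the spanning property.

{\em Step 3. The choice is the same for all $i$.}

Write $W_i=\alpha_iR_i$, where $R_i=U_i$ for $i\in I$ and $R_i=V_i$ for $i\notin I$. The $m\times m$ matrix $F$ has algebraically independent entries, so it is invertible and any $m$ of the $U_i$ are independent. Suppose $|I|\ge m+1$. For $m+1$ indices in $I$, a relation of the second kind in \eqref{e:int} holds for the $W_i$ and for the $U_i$ with the same coefficients. So these $\alpha_i$ coincide and $G=\alpha F$. In the same way $|I|\le1$ gives $G=\alpha F^\dagger$. In both cases the data force $|\alpha|=1$.

It remains to exclude $|I|=h+1$ with $1\le h\le m-1$. The divided difference on $m+2$ nodes annihilates polynomials of degree at most $m$. So, with $x_i=\alpha_i/\prod_{j\ne i}(\zeta_i-\zeta_j)\neq0$,
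\begin{equation}\label{e:mix}
\sum_ix_iR_i=0,\qquad\sum_ix_i\zeta_iR_i=0 .
\end{equation}
We show that this linear system in $x$ has full column rank. Its minors are Laurent polynomials in $\tau$ over $\IK$, so we may treat $\tau$ as indeterminates, and one degeneration of full rank is enough.

Replace $\tau_\bk$ by $\tau_\bk/\epsilon$ if $k_2<h$ and by $\epsilon\tau_\bk$ otherwise. Multiply \eqref{e:mix} by $\epsilon$ and set $\epsilon=0$. The coefficient vectors of $U_i$ and $V_i$ become
\[
\sum_{0\le l<h}\zeta_i^lF(\cdot,l)\qquad\text{and}\qquad\sum_{0\le l<m-h}\zeta_i^lF^\dagger(\cdot,l).
\]
The $m$ columns that occur here are independent, because their $m^2$ entries are nonzero multiples of distinct variables or their inverses. The system therefore reduces to
\[
\sum_{i\in I}x_i\zeta_i^l=0\quad(0\le l\le h),\qquad \sum_{i\notin I}x_i\zeta_i^l=0\quad(0\le l\le m-h).
\]
These are two square Vandermonde systems. So \eqref{e:mix} has only the zero solution, a contradiction.
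\end{proof}

For $K\subset\cM$ consider the overlap condition
\begin{itemize}
\item[(O)] $|K\cap\supp F|\ge3$, or else $\supp F=\cM$ and $K$ contains two pixels that share a side.
\end{itemize}

\begin{prop}\label{p:ov}
In Proposition \ref{p:res}, if $G=F$ on a set $K$ satisfying {\rm (O)}, then $G=F$.
\end{prop}

\begin{proof}
Let $\bk\ne\bk'$ lie in $K\cap\supp F$. In the first case of \eqref{e:alt}, the monomials $\tau_\bk\tau_{\bk'+\ba}$ and $\tau_{\bk'}\tau_{\bk+\ba}$ are proportional over $\IK$, hence identical. So $\ba=0$ and $\alpha=1$.

In the second case $\tau_\bk\tau_{\ba-\bk}$ and $\tau_{\bk'}\tau_{\ba-\bk'}$ are identical, so $\ba=\bk+\bk'$. This cannot hold for all pairs among three points. If $\supp F=\cM$, then $\ba=\bc$, whereas the sum of two pixels sharing a side has coordinates of different parity.
\end{proof}

Take $\bt_0=0$. We say that patterns $0$ and $1$ form a {\em starting pair} if both are resolved and
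\begin{itemize}
\item[(S1)] the set $(\cM^0\cap\cM^1)-\bt_1$ satisfies (O) for $F^1$;
\item[(S2)] $\supp F^0$ meets all four sides of $\cM$;
\item[(S3)] $\cM^0\cap\cM^1$ contains distinct points $\bn,\bn'$ of $\bc-\supp F^0$ with $\bn+\bn'\ne\bc$.
\end{itemize}
If $f$ has no zeros in the two windows, (S1)--(S3) all follow from $|\cM^0\cap\cM^1|\ge2$, because the overlap is a rectangle and so contains two pixels sharing a side.

\begin{thm}\label{t:two}
A starting pair determines $f$ on $\cM^0\cup\cM^1$ up to a constant phase factor.
\end{thm}

\begin{proof}
As in \cite{CF}, we compare the alternatives \eqref{e:alt} on the overlap. Let $g$ have the same data as $f$, with exit waves $G^0,G^1$. By Proposition \ref{p:res} and (S2), after multiplying $g$ by a phase factor we have $G^0=F^0$ or $G^0=\overline{F^0(\bc-\cdot)}$. In the first case Proposition \ref{p:ov} gives $G^1=F^1$.

In the second case take $\bn,\bn'$ from (S3) and put $\bk=\bn-\bt_1$, $\bk'=\bn'-\bt_1$. On $\IZ_n^2$ we use the representative of $\bt_1$ in $(-m,m)^2$. Then $G^1(\bk)$ is a nonzero $\IK$-multiple of $\tau_\bk/(\tau_\bn\tau_{\bc-\bn})$, and similarly at $\bk'$. By \eqref{e:alt} for the second window, $G^1(\bk)/G^1(\bk')$ is a $\IK$-multiple of $\tau_\bb/\tau_{\bb'}$ for some $\bb,\bb'\in\cM$. This gives the identity of monomials
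\[
\tau_\bk\tau_{\bb'}\tau_{\bn'}\tau_{\bc-\bn'}=\tau_{\bk'}\tau_\bb\tau_\bn\tau_{\bc-\bn}.
\]
By (S3) the pairs $\{\bn,\bc-\bn\}$ and $\{\bn',\bc-\bn'\}$ are disjoint. As multisets they must therefore equal $\{\bk,\bb'\}$ and $\{\bk',\bb\}$, respectively. Since $\bt_1\ne0$, it follows that $\bk=\bc-\bn$ and $\bk'=\bc-\bn'$. Thus $2\bn=\bc+\bt_1=2\bn'$, a contradiction.
\end{proof}

\begin{rmk}
For objects with zeros, {\rm (S1)--(S3)} ask for more than the statement of \cite[Theorem 2.3]{CF}. Some such addition is necessary. Example 4.2 of \cite{FC} shows that an object supported in the overlap of two windows can be ambiguous for every mask. Condition {\rm (S2)} is the anchor condition of that paper.
\end{rmk}

\section{Uniqueness for multi-part ptychography}

Split the $j$-th window into its known and new pixels,
\[
K^j=\{\bk\in\cM:\ \bt_j+\bk\in\cM^0\cup\dots\cup\cM^{j-1}\},\qquad P^j=\cM\setminus K^j .
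\]
We say that the grid {\em separates} $P^j$ if the points of $P^j$ are distinct modulo $(L_1,L_2)$.

Call a set $\cB\subset\cL$ {\em admissible} if, for every nonzero vector $(c_\bz)\in\IC^{\cB}$, the function $\bk\mapsto\sum_{\bz\in\cB}c_\bz\bz^\bk$ is nonzero at three or more points of $\supp F^j$. Let $\kappa_j$ be the largest size of an admissible set. It is nearly as large as the number of residues occupied by the object.

\begin{prop}\label{p:foot}
Let $S$ be the set of residues of $\supp F^j$ modulo $(L_1,L_2)$. Then $\kappa_j\ge|S|-3\sqrt{2|S|}$. If $\supp F^j=\cM$, then
\[
\kappa_j\ge\min(L_1,m)\min(L_2,m)-3 .
\]
\end{prop}

\begin{proof}
We use the footprint argument of coding theory \cite{GH}. Identify a residue $\bk$ with the point $\xi=(e^{2\pi\im k_1/L_1},e^{2\pi\im k_2/L_2})$. The functions $\bk\mapsto\bz^\bk$ become the monomials $\xi^\alpha$ with $0\le\alpha_i<L_i$.

Fix a monomial order. For $S'\subset S$, let $\Delta(S')$ be the set of exponents that are not the leading exponent of any polynomial vanishing on $S'$. The corresponding monomials form a basis of the functions on $S'$, so $|\Delta(S')|=|S'|$. The set $\Delta=\Delta(S)$ is a Young diagram in $[0,L_1)\times[0,L_2)$.

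If a polynomial has leading exponent $\alpha$ and zero set $S'$ in $S$, then $\Delta(S')\subset\Delta\setminus\{\beta:\beta\ge\alpha\}$, where $\ge$ is taken componentwise. The polynomial is therefore nonzero at no fewer than $|\{\beta\in\Delta:\beta\ge\alpha\}|$ points of $S$. Hence the $\alpha\in\Delta$ for which this number is at least $3$ form an admissible set.

Every other $\alpha\in\Delta$ is maximal or lies one step below a maximal element. So at most $3r$ exponents are lost, where $r$ is the number of maximal elements, and $r(r+1)/2\le|S|$. If $\supp F^j=\cM$, then $S$ is a product set, $\Delta$ is a rectangle and $r=1$.
\end{proof}

The following is our main result.

\begin{thm}\label{t:main}
Let the mask be transcendental for $f$, as is almost surely the case for independent continuous phases. Suppose that patterns $0$ and $1$ form a starting pair and that each pattern $j\ge2$ satisfies one of the following conditions.
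\begin{itemize}
\item[(a)] It is resolved and $K^j$ satisfies {\rm (O)}.
\item[(b)] Its grid separates $P^j$ and $\kappa_j>2|P^j|$.
\item[(c)] Its grid separates $P^j$, and for some $1\le w\le m-1$ we have $L_1\ge2w+1$ and either $P^j\subset\{k_1<w\}$ or $P^j\subset\{k_1\ge m-w\}$. Moreover every line $k_1=\mathrm{const}$ of $\cM$ contains at least two points of $\supp F^j$. The two coordinates may be exchanged.
\end{itemize}
Then the data determine $f$ on $\bigcup_j\cM^j$ up to a global phase factor.

Suppose instead that $f$ is known on a set $\Omega$, whose pixels are then included in the sets $K^j$. If every pattern $j\ge0$ satisfies (a), (b) or (c), then $f$ is determined exactly on $\bigcup_j\cM^j$, and no starting pair is needed.
\end{thm}

For (b) and (c) we study arrays $D$ supported in $P=P^j$ that satisfy
\begin{equation}\label{e:D}
\Re\Big[(\hat F+\lambda\hat D)\overline{\hat D}\Big]=0\quad\text{on }\cL,\qquad\lambda\in\{0,\tfrac12\}.
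\end{equation}
For $\lambda=\frac12$ this says that $|\hat F+\hat D|=|\hat F|$. The linearized equation $\lambda=0$ is needed in Section \ref{s:stab}.

\subsection{Patterns without oversampling}

The next proof uses a valuation for which $\hat F$ vanishes to rationally independent orders on an admissible set, while its complex conjugate does not vanish. A perturbation on few pixels cannot account for so many independent orders. Valuations have been applied to the related distance equations of planar frameworks in \cite{Capco}.

\begin{prop}\label{p:coarse}
Under condition (b), equation \eqref{e:D} implies $D=0$.
\end{prop}

\begin{proof}
Suppose $D\ne0$. Since the grid separates $P$, the set $Z=\{\bz\in\cL:\hat D(\bz)\ne0\}$ is nonempty. Let $\cV\subset\IC$ be the $\IK$-linear span of the entries of $D$, and let $d=\dim_\IK\cV$. We will prove that
\begin{align}
d&\le|Z||P|/|\cL|,\label{e:unc}\\
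|Z\cap\cB|&\le2d\quad\text{for every admissible }\cB.\label{e:val}
\end{align}
Granting this, take an admissible $\cB$ of size $\kappa_j$. Its translates in the group $\cL$ are admissible. Averaging \eqref{e:val} over them gives
\begin{equation}\label{e:avg}
|Z|\kappa_j/|\cL|\le2d\le2|Z||P|/|\cL|,
\end{equation}
which contradicts $\kappa_j>2|P|$.

{\em Proof of \eqref{e:unc}.} Choose a basis $\xi_1,\dots,\xi_d$ of $\cV$ among the entries of $D$, and write $D=\sum_i\xi_iD_i$ with $D_i\in\IK^P$. At the $d$ chosen pixels the $D_i$ form an identity matrix, so they are independent over $\IC$. Since $\hat D_i(\bz)\in\IK$, each $\hat D_i$ vanishes on $\cL\setminus Z$.

Now argue as in the uncertainty principle of \cite{DS}. The matrix $|\cL|^{-1/2}(\bz^\bk)_{\bz\in\cL,\bk\in P}$ is an isometry. Its submatrix with rows in $Z$ is isometric on the span of the $D_i$. The squared Frobenius norm of this submatrix, which is $|Z||P|/|\cL|$, is therefore at least $d$.

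{\em Proof of \eqref{e:val}.} For $\bz\in\cB$ let $X_\bz=\hat F(\bz)=\sum_\bk\rho_\bk\bz^\bk\tau_\bk$. By admissibility, every nontrivial $\IK$-linear combination of the $X_\bz$ involves at least three of the $\tau_\bk$. In particular the $X_\bz$ are linearly independent. Complete them by $T=(T_1,\dots,T_e)$ to a basis of the $\IK$-span of the $\tau_\bk$, and write
\[
\tau_\bk=\ell_\bk(T)+(\text{a linear form in }X).
\]
Any two of the linear forms $\ell_\bk$ are independent. Otherwise a nontrivial combination of two of the $\tau_\bk$ would be a combination of the $X_\bz$.

The numbers $X,T$ are algebraically independent over $\IK$. Complete them by a set $T'$ to a transcendence basis of $\IC$ over $\IK$. Choose positive reals $u_\bz$, $\bz\in\cB$, that are linearly independent over $\IQ$. On $\IK(T,T')[X]$ define
\[
v\Big(\sum_\alpha a_\alpha X^\alpha\Big)=\min\{\alpha\cdot u:\ a_\alpha\ne0\}.
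\]
This valuation extends to the field of fractions and then to its algebraic extension $\IC$ \cite[Chapter XII]{Lang}. We obtain $v:\IC\setminus\{0\}\to\IR$, vanishing on $\IK\setminus\{0\}$, with $v(xy)=v(x)+v(y)$. A sum of terms with distinct values is nonzero and has the least of these values. No compatibility of $v$ with complex conjugation is needed below.

Let $\cN$ be the $\IK$-span of the numbers $1/\tau_\bk$. It contains $\overline{\hat F(\bz)}$ for every $\bz\in\cL$. The rational functions $1/\ell_\bk$ are linearly independent, because their poles are distinct hyperplanes. So a nontrivial combination of the $1/\tau_\bk$, written over the denominator $\prod_\bk\tau_\bk$, has a numerator and a denominator that are both nonzero at $X=0$. Therefore
\begin{equation}\label{e:N}
v=0\quad\text{on }\cN\setminus\{0\}.
\end{equation}

Elements with distinct values are linearly independent over $\IK$, so $v$ takes at most $d$ values on $\cV\setminus\{0\}$. By \eqref{e:N}, elements with distinct {\em nonzero} values are independent even modulo $\cN$. The conjugate space $\overline\cV$ also has dimension $d$ over $\IK$. Hence $v$ takes at most $d$ nonzero values on $(\cN+\overline\cV)\setminus\{0\}$. Let $\Gamma\subset\IR$ be the $\IQ$-span of these at most $2d$ numbers.

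Equation \eqref{e:D} can be written as
\[
\hat F\,\overline{\hat D}=-\hat D\,\big(\overline{\hat F}+2\lambda\overline{\hat D}\big).
\]
At $\bz\in Z\cap\cB$ the left side is nonzero, and so
\[
u_\bz=v\big(\hat D(\bz)\big)+v\big(\overline{\hat F(\bz)}+2\lambda\overline{\hat D(\bz)}\big)-v\big(\overline{\hat D(\bz)}\big)\in\Gamma .
\]
The $u_\bz$ are independent over $\IQ$ and $\dim_\IQ\Gamma\le2d$, which proves \eqref{e:val}.
\end{proof}

\begin{rmk}
The proof tolerates missing samples, such as those behind a beam stop. If any $r$ samples are lost, $|Z|$ is replaced by $|Z|-r$ on the left of \eqref{e:avg}. If $P$ lies in an $s\times s$ square and the grid is $L\times L$ with $L\ge s$, then counting roots in each variable gives $|Z|\ge(L-s+1)^2$. The conclusion therefore holds whenever $r<(1-2|P|/\kappa_j)(L-s+1)^2$.
\end{rmk}

\subsection{New pixels in a strip}

Condition (b) can hold only when less than half of the window is new. Condition (c) has no such restriction.

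\begin{prop}\label{p:strip}
Under condition (c), equation \eqref{e:D} implies $D=0$.
\end{prop}

\begin{proof}
Reflecting the window if necessary, assume $P\subset\{k_1<w\}$. Fix an $L_2$-th root of unity $\zeta$ and write $\hat F(z,\zeta)=\sum_rx_rz^r$. Then
\[
x_r=\sum_{k_1=r}\beta_\bk\tau_\bk,\qquad\bar x_r=\sum_{k_1=r}\bar\beta_\bk/\tau_\bk,\qquad\beta_\bk=\rho_\bk\zeta^{k_2}.
\]
For two support points $\bk,\bk'$ on the line $k_1=r$, the Jacobian of $(x_r,\bar x_r)$ with respect to $(\tau_\bk,\tau_{\bk'})$ is
$\beta_{\bk'}\bar\beta_\bk\tau_\bk^{-2}-\beta_\bk\bar\beta_{\bk'}\tau_{\bk'}^{-2}\neq0$.
Different $r$ involve disjoint variables. So the $2m$ numbers $\Re x_r,\Im x_r$ are algebraically independent over $\IK$.

By Proposition \ref{p:1d} in the appendix, $\hat D(\cdot,\zeta)$ is the zero polynomial. This holds for every $\zeta$, so $\hat D=0$ on $\cL$. Since the grid separates $P$, we get $D=0$.
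\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $g$ have the same data as $f$. By Theorem \ref{t:two} we may multiply $g$ by a phase factor so that $g=f$ on $\cM^0\cup\cM^1$. In the second part of the theorem we start instead from $g=f$ on $\Omega$. If $g=f$ on the windows before the $j$-th, then $D=G^j-F^j$ is supported in $P^j$ and satisfies \eqref{e:D} with $\lambda=\frac12$. Proposition \ref{p:ov}, \ref{p:coarse} or \ref{p:strip} gives $D=0$. The mask has no zeros, so $g=f$ on $\cM^j$, and the theorem follows by induction.
\end{proof}

\subsection{Number of samples}

\begin{cor}\label{c:any}
Let $f$ have no zeros and let $J\ge1$. Suppose that each window after the first shares at least two pixels with some earlier window. Then patterns on the $(2m-1)\times(m+2)$ grid determine $f$ on the scanned region up to a global phase. Any pattern $j\ge2$ with $m^2\ge2|P^j|+4$ may be recorded on the $m\times m$ grid instead.
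\end{cor}

\begin{proof}
The first two patterns form a starting pair. The others satisfy (a), or (b) by Proposition \ref{p:foot}.
\end{proof}

\begin{cor}\label{c:raster}
Let $f$ have no zeros and consider a raster scan of step $s$.

(i) Use the $(2m-1)\times(m+2)$ grid at the positions $(0,0)$ and $(1,0)$. Use $(2s+1)\times m$ at the remaining positions $(i,0)$, $m\times(2s+1)$ at the remaining positions $(0,j)$, and $(2s+1)\times s$ elsewhere. Then $f$ is determined up to a global phase, and the number of samples is at most
\[
(2+1/s)\big((q-1)s+m\big)^2+2m^2+6m .
\]

(ii) Let $\min(L,m)^2\ge2s^2+4$. Then $f$ is determined up to a global phase if the $q$ patterns at the positions $(i,i)$ are resolved and all others use the $L\times L$ grid.

(iii) Let $L$ be as in (ii), let the domain be $\IZ^2$, and let $f(\bn)$ be known for $\min(n_1,n_2)<m-s$. Then the remaining $q^2s^2$ scanned pixels are determined when all patterns use the $L\times L$ grid.
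\end{cor}

\begin{proof}
(i) Order the positions by $j$ and then by $i$. If $i\ge1$, the earlier window $(i-1,j)$ confines the new pixels to $k_1\ge m-s$. If $j\ge1$, the window $(i,j-1)$ confines them to $k_2\ge m-s$. So (c) holds with $w=s$ after the starting pair. With $n'=(q-1)s+m$, the number of samples is at most
\[
2(2m-1)(m+2)+(2s+1)\big(2(q-1)m+(q-1)^2s\big)=4m^2+6m-4+(2+1/s)(n'^2-m^2).
\]

(ii) Since $(s+1)^2<2s^2+4$, both $L$ and $m$ are at least $s+2$. Consecutive diagonal windows thus share at least four pixels. List them first, and then the other windows by increasing $|i-j|$. For $i>j$, the earlier windows $(i-1,j)$ and $(i,j+1)$ confine the new pixels to the $s\times s$ square $k_1\ge m-s$, $k_2<s$. The case $i<j$ is symmetric. Proposition \ref{p:foot} shows that (b) holds.

(iii) In the order of (i), every window has exactly an $s\times s$ square of new pixels, and (b) holds again.
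\end{proof}

\subsection{Optimality}\label{s:opt}

Xu \cite[Theorem 1.2]{Xu} proved the following. For $N\ge2$ and any family of at most $2N-1$ linear functionals on $\IC^N$, the vectors that are determined up to phase by the moduli of these functionals form a null set. By Fubini's theorem, with fewer than $2N$ samples almost every object is ambiguous for almost every mask. So the constant $2$ in Corollary \ref{c:raster}(i) is optimal.

Next suppose that $p$ pixels are unknown, the others are known, and fewer than $2p$ samples are taken. The squared data form a polynomial map from $\IR^{2p}$ to a space of lower dimension. Near almost every point it has constant rank, so its fibers there contain curves. Hence Corollary \ref{c:raster}(iii) fails for almost every object when $L^2<2s^2$, whatever the mask. For $L\le m$, the necessary and the sufficient condition differ by four samples per pattern. In particular, for $L=m$ the critical overlap $1-s/m$ tends to $1-1/\sqrt2\approx29.3\%$ as $m\to\infty$.

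Finally, the quantifiers cannot be exchanged. Suppose that a pattern uses the $m\times m$ grid and that its pixel $\bk_0$ lies in no other window. Given any mask, choose a nonvanishing $f$ whose exit wave in this window equals $1$ except that $F(\bk_0)=\im$. On the grid, $\hat F(\bz)=m^2\mathbf 1_{\bz=(1,1)}+(\im-1)\bz^{\bk_0}$. Changing the sign of $f$ at that pixel leaves all data unchanged. So for such schemes no mask serves all nonvanishing objects.

\section{Stability and local convergence}\label{s:stab}

As in \cite{CF}, let $A^*$ map an object on the scanned region to the list of all sampled values $\hat F^j(\bz)$. Put $y_*=A^*f$ and $b=|y_*|$. Let $P_1$ be the orthogonal projection onto the range of $A^*$, and let $P_2y=b\odot y/|y|$, where $\odot$ is the componentwise product. Write $\operatorname{dist}(x,x')=\min_{|\alpha|=1}\|\alpha x-x'\|$. Part (ii) below extends the result on alternating projections in \cite[Theorem 3.4]{CF} to the reduced data, by the same linearization.

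\begin{thm}
Assume the first set of hypotheses of Theorem \ref{t:main}, and let $f$ have no zeros.

(i) There is $C<\infty$, depending on $f$, the mask and the scheme, such that $\operatorname{dist}(g,f)\le C\,\||A^*g|-b\|$ for all $g$.

(ii) There is $\gamma<1$ with the following property. If $0<\epsilon<1-\gamma^2$ and $y$ in the range of $A^*$ is sufficiently close to $y_*$, then
\[
\operatorname{dist}\big((P_1P_2)^ky,y_*\big)\le(\gamma^2+\epsilon)^k\operatorname{dist}(y,y_*),\qquad k\ge1 .
\]
\end{thm}

\begin{proof}
The entries of $y_*$ are nontrivial linear forms in $\tau$, hence nonzero. Let $\omega=y_*/b$. We claim that
\begin{equation}\label{e:ker}
\Re(\bar\omega\odot A^*h)=0\quad\Longrightarrow\quad h\in\im\IR f .
\end{equation}
Let $D$ be the exit wave of $h$ in a resolved window. Here (R2) holds, because $2m-1\ge m+2$. In the notation of Proposition \ref{p:res}, $D_i=\hat D(\cdot,\zeta_i)$ satisfies $U_i\tilde D_i+D_i\tilde U_i=0$. Since $U_i$ and $V_i$ are coprime, $D_i$ is a constant multiple of $U_i$. The first paragraph of Step 3 gives $D=\alpha F$, and then $\Re\alpha=0$.

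After subtracting an element of $\im\IR f$, we may therefore assume that $h=0$ on $\cM^0$. Then $h$ vanishes on each later window in turn. For resolved patterns this follows from the overlap, and otherwise from Proposition \ref{p:coarse} or \ref{p:strip} with $\lambda=0$. This proves \eqref{e:ker}. In particular $A^*$ is injective.

(i) Multiply $g$ by a phase factor so that $h=g-f$ has norm $\operatorname{dist}(g,f)$. Then $h\perp\im f$ in the real inner product. For small $h$ the bound follows from \eqref{e:ker} and the expansion $|A^*g|-b=\Re(\bar\omega\odot A^*h)+O(\|h\|^2)$. For large $h$ it follows from the injectivity of $A^*$. In the intermediate range it follows from compactness and Theorem \ref{t:main}.

(ii) The derivative of $P_2$ at $y_*$ is the real orthogonal projection $Q\eta=\im\omega\odot\Im(\bar\omega\odot\eta)$. On the range of $A^*$, the operator $P_1Q$ is symmetric and nonnegative and fixes $\im y_*$. On the orthogonal complement of $\im y_*$ in this range, its norm is $\gamma^2=\max_{\|\eta\|=1}\|Q\eta\|^2$, which is less than $1$ by \eqref{e:ker}. Since $P_1P_2$ commutes with phase factors, one step multiplies a sufficiently small distance by at most $\gamma^2+\epsilon$.
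\end{proof}

\section{Conclusion and discussion}

The random phases of a single mask suffice for uniqueness at the rate predicted by counting unknowns, for every prescribed nonvanishing object. The optimal constant is attained for raster scans of any overlap as the step and the scanned region grow (Corollary \ref{c:raster}). For arbitrary connected scans the data required in \cite{CF} are roughly halved, and patterns whose windows are mostly known need no oversampling (Corollary \ref{c:any}).

Some questions remain. With square detectors and no known margin, our argument uses $q$ resolved patterns out of $q^2$, and we do not know whether they can be dispensed with for every nonvanishing object. For irregular scans we have not reached two samples per new pixel for every shape of $P^j$. The constants $C$ and $\gamma$ are not estimated. Finally, the proofs rest on algebraic independence and do not apply to masks with a few phase levels.

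\appendix
\section{A dimension count in one variable}

For an interval of $w$ unknown entries at one end of a signal, the following proposition replaces the $4w-1$ samples used in \cite{BCE} by $2w+1$. The passage to the sum and difference of two solutions is standard; see \cite{BCMN}.

\begin{prop}\label{p:1d}
Let $1\le w\le m-1$ and $\lambda\in\{0,\frac12\}$, and let $\Theta$ be a set of $L\ge2w+1$ roots of unity. Let $U=\sum_{r<m}x_rz^r$, where the $2m$ numbers $\Re x_r,\Im x_r$ are algebraically independent over $\IQ$. If a polynomial $D$ of degree less than $w$ satisfies $\Re[(U+\lambda D)\bar D]=0$ on $\Theta$, then $D=0$.
\end{prop}

\begin{proof}
Consider the semialgebraic set of pairs $(H,D)$ with $\deg H<m$, $\deg D<w$, $D\ne0$ and $\Re(H\bar D)=0$ on $\Theta$. It suffices to show that its real dimension is less than $2m$. Its image under $(H,D)\mapsto H-\lambda D$ then has empty interior and is defined over the real algebraic numbers. So the image lies in a hypersurface defined over these numbers and cannot contain $U$.

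Write $D=z^aQD_0$, where $QD_0$ has degree $l-1$ and a nonzero constant term, and $Q$ is the greatest common divisor of $D$ and $\tilde D$ in the Laurent ring. Normalize $Q$ so that $Q=z^\delta\tilde Q$, where $\delta=\deg Q$. Then $D_0$ and $\tilde D_0$ are coprime, and $a+l\le w$. Let $y$ be the number of zeros of $D$ in $\Theta$, all of which are zeros of $Q$. Fix $a,l,\delta$ and this set of zeros, for which there are finitely many choices. Put $e=\min(a,m-a-l)$.

The polynomial $Q$ lies in a real vector space of dimension $\delta+1-y$, the polynomial $D_0$ has $2(l-\delta)$ real parameters, and a real factor can be moved between them. So $D$ ranges over a set of dimension at most
\begin{equation}\label{e:a1}
2l-\delta-y .
\end{equation}

Fix $D$, and consider the real linear map $H\mapsto R=H\tilde D+\tilde HD$ on the permitted $H$. The Laurent polynomial $R$ is real on the unit circle and has exponents of modulus at most $m-1-e$. It is divisible by $Q$ and vanishes at $L-y$ further points. So the image has dimension at most
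\begin{equation}\label{e:a2}
\max\{0,\ 2(m-e)-1-\delta-L+y\}.
\end{equation}

If $R=0$, coprimality gives $H=D_0h$ with $\deg h\le m-l+\delta$, and $h=-z^{2a+\delta}\tilde h$. The coefficients then satisfy $h_r=-\bar h_{2a+\delta-r}$. They vanish unless both $r$ and $2a+\delta-r$ lie in $[0,m-l+\delta]$, which leaves $2e+\delta+1$ indices. So the kernel has real dimension at most
\begin{equation}\label{e:a3}
2e+\delta+1 .
\end{equation}

The sum of \eqref{e:a1}, \eqref{e:a2} and \eqref{e:a3} is
\[
\max\{2(l+e)+1-y,\ \ 2m+2l-L-\delta\}.
\]
Both terms are at most $2m-1$, since $l+e\le w\le m-1$ and $L\ge2l+1$.
\end{proof}

\end{document}
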